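# A Short Proof of the Closed-Form Mahalanobis Solution for Supervised Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

*In supervised clustering, a metric is trained so that a clustering algorithm reproduces a given partition. Law, Yu, Cord and Xing showed that, for the spectral relaxation of kmeans, a Mahalanobis metric of least worst-case risk is available in closed form. Their proof separates two rank regimes, derives a spectral bound in each, and argues that each bound is attained. In this paper, we prove the full theorem by a single exchange of subspaces: any prediction of the closed-form metric can be turned into a prediction of any competing metric without lowering the loss. The argument has no cases and never computes the optimal risk. It uses a dimension count and Fan's maximum principle, whose short proof is included.*

## 1. Introduction

The output of kmeans depends on the distance it is given, and several methods learn this distance from examples. Some use pairwise side information [9], while others use fully partitioned datasets and minimize a convex surrogate of the clustering error [3]. Law et al. [5] instead minimize the worst-case error of relaxed kmeans directly. Their main theorem solves this nonconvex problem in closed form for one training set. Later work addresses bag-level supervision [6] and learned representations [4].

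The same formula was already known to solve a rank-constrained least-squares problem [2, 8]. The clustering problem has an additional difficulty: a metric may admit many predictions, and it is charged for the worst one. These predictions can leave the column space of the data, in directions that no metric controls.

The only earlier proof we know of [5, Appendix A.3] evaluates the contribution of those directions. We give the two predictions being compared the *same* uncontrolled directions, so that their contribution cancels.

## 2. Preliminaries

This section fixes the notation and states the one spectral fact that we use.

**Matrices:** We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, $\|\cdot\|$ for the Frobenius norm, $A^\dagger$ for the pseudoinverse and $\operatorname{col}(A)$ for the column space. The symmetric positive semidefinite (PSD) $n\times n$ matrices form the set $\mathbb S^n_+$. For $A\in\mathbb S_+^n$, a best rank-$r$ approximation $A_{(r)}$ keeps $r$ leading terms of an eigendecomposition of $A$. Ties may be broken in any way. An integer $1\le k\le n$ is fixed throughout.

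**Trace on a subspace:** For a subspace $V\subseteq\mathbb R^n$ with orthogonal projector $\mathsf P_V$ and orthonormal basis $(\mathbf v_j)$, put

$$\operatorname{tr}_V(A):=\langle \mathsf P_V,A\rangle=\sum_j \mathbf v_j^\top A\mathbf v_j. \tag{1}$$

This quantity is additive over orthogonal sums of subspaces, which we denote by $\oplus$. If $A$ is PSD, it is therefore nondecreasing in $V$.

**Leading eigenvectors:** The following is Fan's maximum principle [1] with one equality case (see also [7]). Its standard proof is recalled in Appendix A.1.

**Lemma 2.1.** *Let $A\in\mathbb S^n_+$ have an orthonormal eigenbasis $\mathbf u_1,\dots,\mathbf u_n$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$.*

*(a) The maximum of $\operatorname{tr}_V(A)$ over $\dim V\le k$ is $\lambda_1+\dots+\lambda_k$, and $\operatorname{span}(\mathbf u_1,\dots,\mathbf u_k)$ attains it.*

*(b) If $\operatorname{rank}(A)\le k$, every maximizer contains $\operatorname{col}(A)$.*

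## 3. Model and Proposed Argument

In this section, we recall the problem and the theorems of [5], and then describe the exchange.

### 3.1. The formulation

Let $X\in\mathbb R^{n\times d}$ be the data matrix and $C\in\mathbb S^n_+$ the target. In applications $C=YY^\dagger$, where $Y\in\{0,1\}^{n\times k}$ assigns each observation to one of $k$ clusters, but any PSD target is allowed.

Given a metric $M\in\mathbb S^d_+$, relaxed kmeans returns a rank-$k$ orthogonal projector $\hat C$ that maximizes $\langle\hat C,XMX^\top\rangle$. We identify projectors with their ranges. A *prediction* of $M$ is then a $k$-dimensional subspace $V$ that maximizes $\operatorname{tr}_V(XMX^\top)$. Multiplying $M$ by a positive number does not change its predictions.

The training problem, which is Eq. (13) of [5] with $m=1$, reads

$$\min_{M\succeq0,\ \operatorname{tr}(M)=1}\quad\max_{V\text{ a prediction of }M}\ \|\mathsf P_V-C\|^2. \tag{2}$$

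Since

$$\|\mathsf P_V-C\|^2=k+\|C\|^2-2\operatorname{tr}_V(C), \tag{3}$$

a smaller loss means a larger value of $\operatorname{tr}_V(C)$.

### 3.2. The closed-form solution

Let $\mathsf P_X=XX^\dagger$ be the orthogonal projector onto $\operatorname{col}(X)$. The next two statements keep their numbers from [5].

**Theorem 3.1** (Law et al. [5])**.** *Let $C\in\mathbb S^n_+$, suppose that $B:=\mathsf P_XC\mathsf P_X\ne0$, and put $r=\min\{k,\operatorname{rank}(B)\}$. For every choice of $B_{(r)}$, the matrix*

$$M^\star=X^\dagger B_{(r)}(X^\dagger)^\top,$$

*rescaled to unit trace, solves problem (2).*

**Theorem 3.2** (Law et al. [5])**.** *If $C\in\mathbb S^n_+$ has rank at most $k$ and $X^\dagger C(X^\dagger)^\top\neq0$, then this last matrix, rescaled to unit trace, solves problem (2).*

Complete proofs are in Appendices A.2 and A.3.

### 3.3. The exchange

Every prediction $V$ of $M^\star$ contains $R=\operatorname{col}(B_{(r)})$. For a competing metric $M$, we build a prediction $E\oplus F$. The part $E$ is spanned by leading eigenvectors of $XMX^\top$ inside $\operatorname{col}(X)$. The part $F$ supplies any missing dimensions. Any directions orthogonal to $\operatorname{col}(X)$ would do for $F$, and *we take them from $V$*. The trace of $C$ then cannot decrease along

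$$E\oplus F\ \longrightarrow\ R\oplus F\ \subseteq\ V.$$

**Differences with [5]:** The identity (3), the splitting along $\operatorname{col}(X)$ and the use of Fan's principle all come from [5]. The new step is the choice of $F$ inside $V$, which removes three parts of the original proof.

1. *The case distinction.* The regimes $\operatorname{rank}(B)\ge k$ and $\operatorname{rank}(B)\le k$ each have their own parametrization and bound in [5]. Here one construction covers both.
2. *The second eigenvalue problem.* The proof in [5] also minimizes over subspaces of $\operatorname{col}(X)^\perp$, using the smallest eigenvalues of the compression of $C$ to that space. Here $\operatorname{tr}_F(C)$ appears on both sides and is never evaluated.
3. *The attainment checks.* In the first regime, [5] computes the unique prediction of $M^\star$ with matrix square roots and a pseudoinverse. The second is left to a similar argument, which must cover infinitely many predictions when $r<k<n$. Here $V$ is an arbitrary prediction from the start, so nothing remains to be checked.

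The situation $r<k$ is common. For centered data and $C=YY^\dagger$, we have $\mathsf P_XY\mathbf 1=\mathsf P_X\mathbf 1=0$, so $\operatorname{rank}(B)\le k-1$.

## 4. The Degenerate Case

Theorem 3.1 excludes $B=0$. For that case, it is remarked in [5] that a feasible $M$ is optimal if $\operatorname{rank}(XMX^\top)=\operatorname{rank}(X)$. The exchange shows that this condition can be dropped (Appendix A.4).

**Theorem 4.1.** *If $C\in\mathbb S^n_+$ and $\mathsf P_XC\mathsf P_X=0$, then every feasible $M$ solves problem (2).*

## 5. Discussion

We have proved the theorem of [5] for every PSD target, every rank and every way of breaking ties, by comparing two predictions directly. Beyond the spectral theorem, the proof needs one inequality for leading eigenvalues, one dimension count, and the fact that $\operatorname{tr}_V(C)$ grows with $V$.

The last fact is where positivity of $C$ itself enters, and positivity of $B$ would not suffice. Take $n=3$, $k=2$, $X=[\mathbf e_1,\mathbf e_2]$ and $C=\operatorname{diag}(1,0,-1)$. Then $M^\star=\operatorname{diag}(1,0)$ admits the prediction $\operatorname{span}(\mathbf e_1,\mathbf e_3)$, on which $C$ has trace $0$. The metric $I/2$ predicts only $\operatorname{span}(\mathbf e_1,\mathbf e_2)$, on which $C$ has trace $1$.

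# A. Appendix

We keep the notation above and write $S=\operatorname{col}(X)$ and $R=\operatorname{col}(B_{(r)})$. Thus $R\subseteq\operatorname{col}(B)\subseteq S$.

### A.1. Proof of Lemma 2.1

*Proof.* The numbers $w_i=\|\mathsf P_V\mathbf u_i\|^2$ lie in $[0,1]$, sum to $\dim V\le k$, and satisfy $\operatorname{tr}_V(A)=\sum_i\lambda_iw_i$. Hence

$$\sum_{i\le k}\lambda_i-\operatorname{tr}_V(A)=\sum_{i\le k}\lambda_i(1-w_i)-\sum_{i>k}\lambda_iw_i\ \ge\ \lambda_k\Big(k-\sum_iw_i\Big)\ \ge\ 0.$$

The left side is zero for $V=\operatorname{span}(\mathbf u_1,\dots,\mathbf u_k)$, which gives (a). If $\operatorname{rank}(A)\le k$, the sum over $i>k$ vanishes. A maximizer then has $w_i=1$, that is $\mathbf u_i\in V$, whenever $\lambda_i>0$. This gives (b). □

### A.2. Proof of Theorem 3.1

*Proof.* The matrix $M^\star$ is PSD and $XM^\star X^\top=\mathsf P_XB_{(r)}\mathsf P_X=B_{(r)}\ne0$, so it can be rescaled to unit trace. Let $V$ be any prediction of $M^\star$. By Lemma 2.1(b), $R\subseteq V$. By (3), it suffices to find, for each $M\succeq0$, a prediction $W$ of $M$ with $\operatorname{tr}_W(C)\le\operatorname{tr}_V(C)$.

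The PSD matrix $XMX^\top$ maps $S$ into $S$ and vanishes on $S^\perp$. List an orthonormal basis of $S$ made of its eigenvectors, by nonincreasing eigenvalue, followed by an orthonormal basis of $V\cap S^\perp$. This list is the beginning of an ordered eigenbasis of $XMX^\top$. It has at least $k$ entries, because $\dim(V\cap S^\perp)\ge k-\dim S$. By Lemma 2.1(a), its first $k$ entries span a prediction of $M$:

$$W=E\oplus F,\qquad E\subseteq S,\quad F\subseteq V\cap S^\perp.$$

Now $\dim E\le k$, and $\operatorname{tr}_R(B)$ is the sum of the $k$ largest eigenvalues of $B$, so $\operatorname{tr}_E(B)\le\operatorname{tr}_R(B)$ by Lemma 2.1(a). The quadratic forms of $B$ and $C$ agree on $S$, which contains both $E$ and $R$. Therefore

$$\operatorname{tr}_W(C)=\operatorname{tr}_E(C)+\operatorname{tr}_F(C)\ \le\ \operatorname{tr}_R(C)+\operatorname{tr}_F(C)\ \le\ \operatorname{tr}_V(C). \tag{4}$$

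The last inequality holds because $R$ and $F$ are orthogonal subspaces of $V$ and $C$ is PSD. □

### A.3. Proof of Theorem 3.2

*Proof.* Here $\operatorname{rank}(B)\le k$, so $B_{(r)}=B$. The identity $X^\dagger\mathsf P_X=X^\dagger$ gives $M^\star=X^\dagger C(X^\dagger)^\top$. This matrix is nonzero by assumption, so $B\ne0$ and Theorem 3.1 applies. □

### A.4. Proof of Theorem 4.1

*Proof.* The only properties of $V$ used to construct $W$ and derive (4) are $\dim V=k$ and $R\subseteq V$. If $B=0$, then $R=\{0\}$, so every prediction of every feasible metric has both properties. Each feasible metric is therefore at least as good as every other. □
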